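# Divergence Theorems on the Split Equality Problem for Blockwise Normalized Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Cui, Ceng, and Wang for the split equality problem divides its two residuals by one joint norm. We ask how far the two blocks can be normalized differently. Let $\{\tau_n\}$ be square summable but not summable. We consider rules that share a step of length comparable to $\tau_n$ between the blocks according to the current ratio of the residual norms, with positive shares whose proportion is fixed when these norms are equal. Such a rule retains the weak convergence theorem if and only if it is a summable perturbation of a rule whose two stepsizes have a constant ratio. Otherwise it diverges for two metric projections in $\ell^2$. When each block is normalized by its own residual and $\tau_{n+1}/\tau_n\to1$, we also give an example in $\mathbb R^2\times\mathbb R$ whose iterates tend to infinity from an open set of initial guesses.

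## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A_i:H_i\to H_3$ be bounded linear mappings, and let $U_i:H_i\to H_i$ have fixed point sets $F(U_i)$, $i=1,2$. The split equality problem (SEP), studied by Moudafi and Al-Shemas [1], asks for

$$(x,y)\in F(U_1)\times F(U_2)\quad\text{such that}\quad A_1x=A_2y. \tag{P}$$

Its solution set is denoted by $S$, and only problems with $S\ne\emptyset$ are considered. With an iterate $(x_n,y_n)$ one associates the residuals

$$\begin{aligned}u_n&=(I-U_1)x_n+A_1^*(A_1x_n-A_2y_n),\\ v_n&=(I-U_2)y_n-A_2^*(A_1x_n-A_2y_n),\end{aligned}\tag{1}$$

and the update

$$x_{n+1}=x_n-\rho_nu_n,\qquad y_{n+1}=y_n-\sigma_nv_n. \tag{2}$$

Building on a stepsize of Wang and Xu [2], Cui, Ceng, and Wang [3] chose

$$\rho_n=\sigma_n=\frac{\tau_n}{(\|u_n\|^2+\|v_n\|^2)^{1/2}}, \tag{3}$$

where the positive numbers $\tau_n$ satisfy

$$\sum_{n=0}^\infty\tau_n=\infty,\qquad\sum_{n=0}^\infty\tau_n^2<\infty. \tag{4}$$

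They obtained weak convergence to a solution when each $U_i$ is demicontractive and Lipschitz continuous and each $I-U_i$ is demiclosed at the origin [3, Theorem 14].

Rule (3) needs no operator norm, but each block must know the size of the other block's residual. The obvious way to remove this dependence is the *separate normalization*

$$\rho_n=\frac{\tau_n}{\|u_n\|},\qquad\sigma_n=\frac{\tau_n}{\|v_n\|}. \tag{5}$$

Both choices are instances of

$$\rho_n=\frac{\tau_n\alpha_n(t_n)}{\|u_n\|},\qquad\sigma_n=\frac{\tau_n\beta_n(t_n)}{\|v_n\|},\qquad t_n=\frac{\|v_n\|}{\|u_n\|}, \tag{6}$$

where $\alpha_n$ and $\beta_n$ are given functions.

Unequal stepsizes amount to a change of metric. The variable metric theory of Combettes and Vũ [4] requires a summable control of successive metrics, which (6) does not provide. Rule (5) also appears in machine learning as the block-normalized gradient method [5], and for scalar blocks it is sign descent. The counterexamples to sign descent of Karimireddy et al. [6] use stochastic gradients or a nonsmooth objective, and the nonconvergence of normalized matrix updates in [7] concerns constant stepsizes. Bolte and Pauwels [8] gave smooth convex counterexamples for other schemes, including block coordinate descent and Bregman descent. We know of no earlier necessary condition for the convergence of (6) under (4).

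In this paper, we first find the exact condition. We assume that $\alpha_n$ and $\beta_n$ are positive on $(0,\infty)$, that the whole step has length comparable to $\tau_n$, and that $c=\beta_n(1)/\alpha_n(1)$ does not depend on $n$ (Definition 5). No continuity is required. Put

$$\delta_n=\sup_{0<t<\infty}\frac{|\beta_n(t)-ct\,\alpha_n(t)|}{1+t}. \tag{7}$$

For every sequence satisfying (4), we show that the theorem of [3] extends to (6) if and only if $\sum_n\tau_n\delta_n<\infty$. Sufficiency is a perturbation of the argument in [3]. The main work is the necessity, for which we construct counterexamples with metric projections. We then show that, when $\tau_{n+1}/\tau_n\to1$, rule (5) fails already in $\mathbb R^2\times\mathbb R$, for an open set of initial guesses.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Products of Hilbert spaces carry the usual inner product.

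*Definition 1.* Let $U$ be a self-mapping of a Hilbert space with $F(U)\neq\emptyset$.

(i) $U$ is *demicontractive* if, for some $k<1$, all $x$, and all $z\in F(U)$,
$$\|Ux-z\|^2\le\|x-z\|^2+k\|x-Ux\|^2 .$$
It is *firmly quasi-nonexpansive* if one can take $k=-1$.

(ii) $U$ is *admissible* if it is demicontractive and Lipschitz continuous and $I-U$ is demiclosed at the origin. The last condition means that $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

The metric projection $P_C$ onto a nonempty closed convex set $C$ is admissible. A point $\bar x\in C$ equals $P_Cx$ exactly when

$$\langle x-\bar x,z-\bar x\rangle\le0\qquad\forall z\in C. \tag{8}$$

Let $W$ be the mapping that sends $(x,y)$ to its pair of residuals, so that $W(x_n,y_n)=(u_n,v_n)$.

**Lemma 2** (see [3, Lemmas 8, 12, and 13]). *Let $U_1$ and $U_2$ be admissible. Then $W$ is Lipschitz continuous, and there is $\gamma>0$ such that*
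$$\langle Wz,z-z^*\rangle\ge\gamma\|Wz\|^2\qquad\forall z\in H_1\times H_2,\ z^*\in S.$$
*Moreover, $z_n\rightharpoonup z$ and $Wz_n\to0$ imply $z\in S$.*

**Lemma 3** (see [9]). *Let $r_n,b_n,\varepsilon_n\ge0$, $\sum_n\varepsilon_n<\infty$, and $r_{n+1}\le(1+\varepsilon_n)r_n-b_n+\varepsilon_n$. Then $\{r_n\}$ converges and $\sum_nb_n<\infty$.*

**Lemma 4** (Opial; see [9]). *Let $S$ be a nonempty subset of a Hilbert space. If $\{\|z_n-z\|\}$ converges for each $z\in S$ and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

*Definition 5.* A *normalization rule* is a sequence of pairs of functions $\alpha_n,\beta_n:[0,\infty]\to[0,\infty)$ for which there are constants $m,M,c>0$ such that, for all $n$,

(i) $\alpha_n$ and $\beta_n$ are positive on $(0,\infty)$, and $\beta_n(0)=\alpha_n(\infty)=0$;

(ii) $m\le\max(\alpha_n(t),\beta_n(t))\le M$ for all $t\in[0,\infty]$;

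(iii) $\beta_n(1)=c\,\alpha_n(1)$.

In (6), a block with zero residual is left unchanged. Condition (iii) is automatic if the rule does not depend on $n$ or treats the blocks symmetrically. On $(0,\infty)$, rule (3) corresponds to $(\alpha_n,\beta_n)=(1,t)/\sqrt{1+t^2}$, and rule (5) to $\alpha_n=\beta_n=1$.

*Definition 6.* A real sequence $\{s_n\}$ with increments $h_n=s_{n+1}-s_n$ is *restoring* if $s_0=0$, $s_n\to0$, and $s_nh_n\le0$ for all $n$.

## 3. The Case for General Normalization Rules

We shall prescribe the iterates first and fit convex sets to them afterwards, a strategy also used in [8]. Our first lemma supplies auxiliary coordinates that adjust the length of each step. It rests on the embedding of ultrametric spaces into Hilbert space [10], and we write out the case that we need.

**Lemma 7.** *Let $d_n>0$, $d_n\to0$, $d_{-1}=d_0$, and $\rho_n\ge2$. There is a sequence $f_n\to0$ in $\ell^2$ with $\|f_{n+1}-f_n\|=d_n$ such that the points $\bar f_n=f_n+(f_{n+1}-f_n)/\rho_n$ satisfy*

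$$\langle f_n-f_{n+1},\bar f_k-\bar f_n\rangle\le\frac{d_n^2}{\rho_n}-\frac14\min(d_{n-1},d_n)^2\qquad\forall k\ne n. \tag{9}$$

*Proof.* Let $\{e_j\}_{j\ge0}$ be the standard basis of $\ell^2$. For $s>0$, let $j_n(s)$ be the number of indices $i\ge n$ with $d_i^2>2s$, and set $f_n(s)=e_{j_n(s)}-e_0$. We regard $f_n$ as an element of $L^2((0,\infty);\ell^2)$, which is isometric to $\ell^2$.

For $n<k$, we have $j_n(s)\ne j_k(s)$ exactly when $2s<\max_{n\le i<k}d_i^2$. Hence
$$\|f_n-f_k\|=\max_{n\le i<k}d_i ,$$
and likewise $\|f_n\|=\max_{i\ge n}d_i\to0$. In particular, $\|f_k-f_{n+1}\|\le\max(d_n,\|f_k-f_n\|)$ for all $k$ and $n$. Therefore
$$2\langle f_{n+1}-f_n,f_k-f_n\rangle=d_n^2+\|f_k-f_n\|^2-\|f_k-f_{n+1}\|^2\ge\min(d_n,\|f_k-f_n\|)^2 .$$
The right-hand side is nonnegative, and it is at least $\min(d_{n-1},d_n)^2$ if $k\neq n$.

The point $\bar f_k$ is a convex combination of $f_k$ and $f_{k+1}$ in which $f_k$ has weight at least $1/2$. Thus, for $k\ne n$,
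$$\langle f_{n+1}-f_n,\bar f_k-f_n\rangle\ge\tfrac14\min(d_{n-1},d_n)^2 .$$
Since $\langle f_{n+1}-f_n,\bar f_n-f_n\rangle=d_n^2/\rho_n$, we obtain (9). □

In the next lemma, $H_1=\mathbb R^3\times\ell^2$, $H_2=\mathbb R\times\ell^2$, $H_3=\mathbb R^2$, and

$$A_1(\xi,\zeta,\omega,f)=(\xi+\zeta,\omega),\qquad A_2(\eta,f')=(\eta,0). \tag{10}$$

The lemma shows that both step lengths and the ratio of the stepsizes can be prescribed at every iteration.

**Lemma 8.** *Let $a_n,b_n,\kappa_n>0$ with $a_n\to0$ and $b_n\to0$. Let $\{s_n\}$ be a restoring sequence whose increments satisfy*

$$|h_n|\le\frac14\min\Big(a_n,\ b_n+\frac{b_n}{\kappa_n}\Big), \tag{11}$$

*and put*

$$\xi_n=-\sum_{k<n}\frac{h_k}{1+\kappa_k}. \tag{12}$$

*Then there are closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$ containing the origin, numbers $\rho_n>0$, and a sequence $\{(x_n,y_n)\}$ satisfying (1)-(2) with $U_1=P_C$, $U_2=P_Q$, and $\sigma_n=\kappa_n\rho_n$, such that*

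(i) *$\rho_n\|u_n\|=a_n$ and $\sigma_n\|v_n\|=b_n$ for all $n$;*

(ii) *$x_n-(\xi_n,0,0,0)\to0$ and $y_n-(\xi_n,0)\to0$.*

*Proof.* Relations (1)-(2) are preserved when the sets and the iterates are multiplied by a common positive factor. We may therefore assume that $a_n,b_n\le1$ and $|s_n|\le1/2$. Put
$$p_n=\frac{h_n}{1+\kappa_n},\qquad\mu_n=10^{-3}\min_{k\le n}\min(a_k,b_k)^2 .$$
By (11), $|p_n|\le|h_n|\le a_n/4$ and $\kappa_n|p_n|\le b_n/4$.

*Step 1: an ordering of the indices.* Let $L_n=|s_n|$ if $s_n\ne0$, and let $L_n=\mu_n$ otherwise. Write $n\prec k$ if $L_n>L_k$, or if $L_n=L_k$ and $n<k$. This is a total order. Since $L_n>0$ and $L_n\to0$, each index has finitely many predecessors. We claim that

$$-(h_n+p_n)(s_k-s_n)\le\mu_n\qquad\text{whenever }n\prec k. \tag{13}$$

Indeed, $|s_k|\le L_k\le L_n$. If $s_n=0$, then $|s_k|\le\mu_n$, and (13) follows from $|h_n+p_n|\le1/2$. If $s_n>0$, then $h_n+p_n$ and $s_k-s_n$ are both nonpositive. If $s_n<0$, both are nonnegative. This proves (13).

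*Step 2: the stepsizes.* Set
$$\varepsilon_n=\min(1,\kappa_n)\min_{k\preceq n}\mu_k .$$
Then

$$\varepsilon_k\le\mu_n\qquad\text{if }k\in\{n,n+1\}\text{ or }n\prec k. \tag{14}$$

By recursion along $\prec$, define
$$K_n=2+\sum_{k\prec n}\frac2{\omega_k},\qquad\omega_n=\frac{\varepsilon_n}{K_n}.$$
Once all these numbers are defined, put
$$\rho_n=1+\frac{K_n-\omega_{n+1}}{\omega_n},\qquad\sigma_n=\kappa_n\rho_n,\qquad r_n=\frac{p_n}{\rho_n}.$$
Since $K_n\ge2$ and $\omega_{n+1}\le1$, we have

$$\rho_n\ge\frac{K_n}{2\omega_n}\ge\frac1{\varepsilon_n},\qquad\sigma_n\ge\frac1{\mu_n},\qquad|r_n|\le\frac{\varepsilon_n}4 . \tag{15}$$

*Step 3: the iterates.* We take
$$x_n=(\xi_n,\ s_n+r_n,\ \omega_n,\ f_n),\qquad y_n=(\xi_n+s_n,\ f_n'),$$
with $f_n$ and $f_n'$ chosen as follows. The first three coordinates of $x_{n+1}-x_n$ form the vector
$$(-p_n,\ h_n+r_{n+1}-r_n,\ \omega_{n+1}-\omega_n),$$
whose norm is at most $a_n/2+2\mu_n\le3a_n/4$. The first coordinate of $y_{n+1}-y_n$ is $\kappa_np_n$, whose modulus is at most $b_n/4$. Hence there are $d_n\in[a_n/2,a_n]$ and $d_n'\in[b_n/2,b_n]$ such that the conditions $\|f_{n+1}-f_n\|=d_n$ and $\|f'_{n+1}-f'_n\|=d'_n$ give

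$$\|x_{n+1}-x_n\|=a_n,\qquad\|y_{n+1}-y_n\|=b_n. \tag{16}$$

Let $\{f_n\}$ be given by Lemma 7 for $(d_n,\rho_n)$, and $\{f_n'\}$ for $(d_n',\sigma_n)$. Then (ii) holds. By (9) and (15), for $k\ne n$,

$$\begin{aligned}\langle f_n-f_{n+1},\bar f_k-\bar f_n\rangle&\le\mu_n-\tfrac{1000}{16}\mu_n\le-60\mu_n,\\ \langle f'_n-f'_{n+1},\bar f'_k-\bar f'_n\rangle&\le-60\mu_n .\end{aligned}\tag{17}$$

Note also that $A_1x_n-A_2y_n=(r_n,\omega_n)$.

*Step 4: the set $C$.* Since $A_1^*(r,\omega)=(r,r,\omega,0)$, the definitions of $r_n$ and $\rho_n$ give
$$N_n:=x_n-x_{n+1}-\rho_nA_1^*(r_n,\omega_n)=(0,\ \lambda_n,\ -K_n,\ f_n-f_{n+1}),$$
where $\lambda_n=-(h_n+p_n)+r_n-r_{n+1}$ satisfies $|\lambda_n|\le1$. Write
$$\bar x_n:=x_n-N_n/\rho_n=(\xi_n,\bar\zeta_n,\bar\omega_n,\bar f_n).$$
By (15), $|\bar\zeta_n-s_n|\le2\varepsilon_n$ and $\omega_n\le\bar\omega_n\le3\omega_n$. In particular, $K_n\bar\omega_n\le3\mu_n$. Together with (17), this yields, for $k\neq n$,

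$$\langle N_n,\bar x_k-\bar x_n\rangle\le\lambda_n(\bar\zeta_k-\bar\zeta_n)-K_n\omega_k-57\mu_n . \tag{18}$$

If $k\prec n$, then $\lambda_n(\bar\zeta_k-\bar\zeta_n)\le2\le K_n\omega_k$. If $n\prec k$, then (13)–(15) give
$$\lambda_n(\bar\zeta_k-\bar\zeta_n)\le\lambda_n(s_k-s_n)+4\mu_n\le6\mu_n .$$
In both cases the right-hand side of (18) is negative. Thus every $\bar x_k$ belongs to
$$C=\{z\in H_1:\langle N_n,z-\bar x_n\rangle\le0\ \text{for all }n\},$$
and $P_Cx_n=\bar x_n$ by (8). Membership in $C$ does not involve the first coordinate, and the other coordinates of $\bar x_k$ tend to zero. Hence $0\in C$. Finally,
$$\rho_nu_n=N_n+\rho_nA_1^*(r_n,\omega_n)=x_n-x_{n+1}.$$

*Step 5: the set $Q$.* Let
$$Q=\{(\eta,f')\in H_2:\langle f_n'-f'_{n+1},f'-\bar f'_n\rangle\le0\ \text{for all }n\}.$$
By (17), $Q$ contains $(\eta,\bar f'_k)$ for all $\eta$ and $k$. Hence $0\in Q$ and $P_Qy_n=(\xi_n+s_n,\bar f_n')$. Since $A_2^*(r,\omega)=(r,0)$, we get
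$$\sigma_nv_n=(-\kappa_np_n,\ f_n'-f'_{n+1})=y_n-y_{n+1}.$$
Thus (2) holds, and (i) follows from (16). □

If $\kappa_n$ is constant, the sum in (12) telescopes and $\xi_n\to0$. The next lemma chooses the increments so that deviations of $\kappa_n$ from a constant accumulate.

**Lemma 9.** *Let $l_n>0$, $l_n\to0$, $0\le g_n\le l_n$, $0\le\phi_n\le1$, and $\sum_ng_n\phi_n=\infty$. Then there are a set $E$ of indices and a restoring sequence, with $|h_n|\le l_n$ for all $n$ and $|h_n|\le g_n$ for $n\in E$, such that*
$$\Sigma_n:=\sum_{k<n,\ k\in E}\phi_kh_k\longrightarrow\infty .$$
*They can also be chosen so that $\{\Sigma_n\}$ is bounded and does not converge.*

*Proof.* The hypotheses imply $\sum_nl_n=\infty$. Let $n_0=0$, and let $n_{j+1}$ be the least index with
$$\sum_{n_j<k\le n_{j+1}}l_k\ge l_{n_j}.$$
The possibly empty set $I_j=\{k:n_j<k<n_{j+1}\}$ then satisfies $\sum_{k\in I_j}l_k<l_{n_j}$. The points $n_j$ and the sets $I_j$ cover all indices. Hence, with $J$ either the even or the odd nonnegative integers, $\sum_{k\in E}g_k\phi_k=\infty$ for at least one of the sets
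$$E=\{n_j:j\in J\},\qquad E=\bigcup_{j\in J}I_j .$$

The integer intervals $[n_j,n_{j+1}]$, $j\in J$, are disjoint. Outside them, put $h_k=0$. On each of them, proceed as follows.

- In the first case, put $h_{n_j}=g_{n_j}$, and choose $h_k\in[-l_k,0]$ for $n_j<k\le n_{j+1}$ with sum $-g_{n_j}$.
- In the second case, put $h_{n_j}=\sum_{k\in I_j}g_k$, $h_k=-g_k$ for $k\in I_j$, and $h_{n_{j+1}}=0$.

The required bounds on $|h_k|$ hold. On each interval, $s_n=\sum_{k<n}h_k$ leaves zero in one step of size at most $l_{n_j}$ and returns monotonically to zero. So $\{s_n\}$ is restoring. It remains so if we reverse all signs on any collection of these intervals.

On the $j$th interval, the terms $\phi_kh_k$ with $k\in E$ have a common sign. The modulus $\Delta_j$ of their sum satisfies $\Delta_j\le l_{n_j}\to0$ and $\sum_{j\in J}\Delta_j=\infty$. Making every contribution nonnegative gives $\Sigma_n\to\infty$. For the second assertion, add contributions until the sum exceeds $1$, subtract them until it falls below $0$, and repeat. □

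**Theorem 10.** *Let $\{\tau_n\}$ satisfy (4), let $\{(\alpha_n,\beta_n)\}$ be a normalization rule, and define $\delta_n$ by (7). Consider the method given by (1), (2), and (6).*

(i) *If $\sum_n\tau_n\delta_n<\infty$, then, for every consistent problem (P) with admissible $U_1,U_2$ and every initial guess, $\{(x_n,y_n)\}$ converges weakly to a solution.*

(ii) *If $\sum_n\tau_n\delta_n=\infty$, then there are a consistent problem (P), with $H_1=H_2=\ell^2$, $H_3=\mathbb R^2$, $U_1=P_C$, and $U_2=P_Q$, and an initial guess for which $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$. There are also such a problem with bounded $C$ and $Q$ and an initial guess for which the iterates are bounded and do not converge weakly.*

*Proof.* (i) We adapt the proof of [3, Theorem 9]. Let $z_n=(x_n,y_n)$. If $Wz_n=0$ for some $n$, then $z_n\in S$ by Lemma 2, and the sequence stays there. Assume that this never happens. Put $D(u,v)=(u,cv)$ and
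$$\theta_n=\frac{\tau_n\alpha_n(t_n)}{\|u_n\|}\quad\text{if }t_n\le1,\qquad\theta_n=\frac{\tau_n\beta_n(t_n)}{c\|v_n\|}\quad\text{if }t_n>1 .$$
Define the error $e_n$ by
$$z_{n+1}=z_n-\theta_nDWz_n+e_n .$$
It vanishes if $t_n\in\{0,\infty\}$. Otherwise its norm is $\tau_n|\beta_n(t_n)-ct_n\alpha_n(t_n)|$ when $t_n\le1$, and this number divided by $ct_n$ when $t_n>1$. Thus $\|e_n\|\le2\max(1,1/c)\tau_n\delta_n$, which is summable.

Since $m\tau_n\le\|z_{n+1}-z_n\|\le2M\tau_n$, the numbers $l_n=\theta_n\|DWz_n\|$ satisfy
$$\sum_nl_n=\infty,\qquad\sum_nl_n^2<\infty .$$

Consider the equivalent Hilbert norm $|(x,y)|^2=\|x\|^2+\|y\|^2/c$, and fix $z\in S$. By Lemma 2,
$$|z_n-\theta_nDWz_n-z|^2\le|z_n-z|^2-2\gamma\theta_n\|Wz_n\|^2+\max(1,1/c)\,l_n^2 .$$
Using $(p+q)^2\le(1+q)p^2+q+q^2$ for $p,q\ge0$, we obtain
$$|z_{n+1}-z|^2\le(1+\varepsilon_n)|z_n-z|^2-2\gamma\theta_n\|Wz_n\|^2+\varepsilon_n$$
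for a summable sequence $\{\varepsilon_n\}$. By Lemma 3, $\{|z_n-z|\}$ converges and $\sum_nl_n\|Wz_n\|<\infty$. In particular, $\{Wz_n\}$ is bounded and $\liminf_n\|Wz_n\|=0$.

If $L$ is a Lipschitz constant of $W$, then
$$\|Wz_{n+1}\|^2\le\|Wz_n\|^2+2L(l_n+\|e_n\|)\|Wz_n\|+L^2(l_n+\|e_n\|)^2 .$$
The last two terms are summable, so $\{\|Wz_n\|\}$ converges, and its limit is zero. Lemmas 2 and 4 now give the assertion.

(ii) Choose $t_n^*\in(0,\infty)$ at which the quotient in (7) is at least $\delta_n/2$, and put
$$a_n^*=\tau_n\alpha_n(t_n^*),\qquad b_n^*=\tau_n\beta_n(t_n^*).$$
There is a set $G$ of indices with $\sum_{n\in G}\tau_n\delta_n=\infty$ on which both $b_n^*-ct_n^*a_n^*$ and $a_n^*-b_n^*$ have constant sign.

The problem and the iteration are symmetric in the two blocks. Exchanging them replaces the rule by $(\beta_n(1/t),\alpha_n(1/t))$, and replaces $c,t_n^*,\delta_n$ by $1/c,1/t_n^*,\delta_n/c$. We may therefore assume that $b_n^*\le a_n^*$ on $G$.

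Let $\nu=m/(4\max(1,c))$ and $l_n=\nu\tau_n$. By Definition 5, $l_n\le\tau_n\alpha_n(1)/4$. Put $g_n=\phi_n=0$ for $n\notin G$. For $n\in G$, put
$$g_n=\frac\nu M\min(a_n^*,\ b_n^*+t_n^*a_n^*),$$
$$\phi_n=\left|\frac{t_n^*a_n^*}{b_n^*+t_n^*a_n^*}-\frac1{1+c}\right|=\frac{|b_n^*-ct_n^*a_n^*|}{(1+c)(b_n^*+t_n^*a_n^*)} .$$
Then $g_n\le l_n$ and $\phi_n\le1$. Since $b_n^*\le a_n^*$, the minimum defining $g_n$ is at least $(b_n^*+t_n^*a_n^*)/(1+t_n^*)$. Hence
$$g_n\phi_n\ge\frac{\nu\,\tau_n\delta_n}{2M(1+c)}\qquad\forall n\in G .$$
So Lemma 9 applies and gives a set $E$ and a restoring sequence $\{s_n\}$.

Let $\hat t_n=t_n^*$ for $n\in E\cap G$, and let $\hat t_n=1$ otherwise. Set
$$a_n=\tau_n\alpha_n(\hat t_n),\qquad b_n=\tau_n\beta_n(\hat t_n),\qquad\kappa_n=\frac{b_n}{\hat t_na_n}.$$
Condition (11) reads $|h_n|\le\frac14\min(a_n,b_n+\hat t_na_n)$. On $E\cap G$ it holds because $|h_n|\le g_n$ and $\nu/M\le1/4$. Elsewhere it holds because $\hat t_n=1$ and $|h_n|\le l_n\le a_n/4$.

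Apply Lemma 8. The resulting problem is consistent, since $(0,0)\in S$, and its spaces $H_1,H_2$ are isometric to $\ell^2$. By part (i) of that lemma,
$$t_n=\frac{\|v_n\|}{\|u_n\|}=\frac{b_n}{\kappa_na_n}=\hat t_n .$$
Hence its stepsizes are exactly those prescribed by (6).

Outside $E\cap G$ we have $\kappa_n=c$. On $E\cap G$, the difference $1/(1+\kappa_n)-1/(1+c)$ has constant sign and modulus $\phi_n$. Therefore
$$\xi_n=-\frac{s_n}{1+c}\pm\Sigma_n ,$$
with a sign independent of $n$. If $\Sigma_n\to\infty$, then Lemma 8(ii) gives $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.

If instead $\{\Sigma_n\}$ is chosen bounded and nonconvergent, then the iterates are bounded and the first coordinate of $x_n$ does not converge. Intersect $C$ and $Q$ with closed balls about the origin that contain all $P_Cx_n$ and all $P_Qy_n$, respectively. These projections, and hence the iterates, are unchanged. □

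For a fixed sequence $\{\tau_n\}$ satisfying (4), call a rule *convergent* if the conclusion of Theorem 10(i) holds.

**Corollary 11.** *A normalization rule $(\alpha,\beta)$ that does not depend on $n$ is convergent if and only if $\beta(t)=ct\,\alpha(t)$ on $(0,\infty)$, that is, if and only if the ratio $\sigma_n/\rho_n$ that it prescribes is constant. In particular, (5) is not convergent for any sequence satisfying (4).*

*Proof.* Here $\delta_n$ is independent of $n$, and $\sum_n\tau_n=\infty$. □

The step in (3) is $-\tau_n$ times the gradient of the product norm at $(u_n,v_n)$. Using the norm $(\|u\|^{q_n}+\|v\|^{q_n})^{1/q_n}$ instead, with $1\le q_n<\infty$, gives

$$\alpha_n(t)=(1+t^{q_n})^{(1-q_n)/q_n},\qquad\beta_n(t)=t^{q_n-1}\alpha_n(t), \tag{19}$$

completed by the values $(1,0)$ at $t=0$ and $(0,1)$ at $t=\infty$. The exponents $2$ and $1$ give (3) and (5).

**Corollary 12.** *Under (4), rule (19) is convergent if and only if $\sum_n\tau_n\min(1,|q_n-2|)<\infty$.*

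*Proof.* Definition 5 holds with $m=1/2$ and $M=c=1$. The quotient in (7) is invariant under $t\mapsto1/t$, and $\alpha_n(t)/(1+t)\in[1/4,1]$ for $t\le1$. It remains to note that, for $q\ge1$,
$$\tfrac14\min(1,|q-2|)\le\sup_{0<t\le1}|t^{q-1}-t|\le2\min(1,|q-2|).$$
The lower bound follows by taking $t=1/2$. The upper bound is clear if $|q-2|\ge1/2$. Otherwise the mean value theorem gives $|t^{q-1}-t|\le|q-2|\sqrt t\,|\ln t|\le|q-2|$. □

For example, $\tau_n=1/(n+1)$ and $q_n=2+1/\ln(n+2)$ give a nonconvergent rule, although $q_n\to2$. Separate normalization also fails when the blocks move on different time scales.

**Corollary 13.** *Let $a_n,b_n>0$ tend to zero, with $\sum_n\min(a_n,b_n)=\infty$. Then the conclusions of Theorem 10(ii) hold for the stepsizes $\rho_n=a_n/\|u_n\|$ and $\sigma_n=b_n/\|v_n\|$.*

*Proof.* Apply Lemma 9 with $l_n=g_n=\min(a_n,b_n)/4$ and $\phi_n=1$. Then apply Lemma 8 with $\kappa_n=1$ on $E$ and $\kappa_n=3$ elsewhere. This gives $\xi_n=-(s_n+\Sigma_n)/4$, and we conclude as before. □

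*Remark 14.* In these examples the iterates approach $S$ while drifting along it. The sets depend on the rule and on the step lengths, and the spaces are infinite-dimensional.

## 4. An Example for Separate Normalization in Three Dimensions

For rule (5), one elementary problem serves for all sequences with (4) and $\tau_{n+1}/\tau_n\to1$. Let $H_1=H_3=\mathbb R^2$ and $H_2=\mathbb R$. We write $w=(w^{(1)},w^{(2)})$ for points of $\mathbb R^2$ and $e_1,e_2$ for its standard basis. For $\varepsilon>0$, put

$$\begin{gathered}C=\{x:x^{(2)}\le0\},\qquad U_1=P_C,\qquad U_2=I,\\ A_1x=\varepsilon x,\qquad A_2y=\varepsilon\lambda y\,e_1,\qquad\lambda=\frac{\sqrt{168}-5}{13}.\end{gathered}\tag{20}$$

The solution set is the line $\{(\lambda ye_1,y):y\in\mathbb R\}$. Let
$$\varphi(w)=\tfrac12\varepsilon^2\|w\|^2+\tfrac12\max(w^{(2)},0)^2 ,$$
and on $\Omega=\{w:w^{(1)}\ne0\}$ define
$$\Phi_\varepsilon(w)=w-\frac{\nabla\varphi(w)}{\|\nabla\varphi(w)\|}-\lambda\operatorname{sgn}(w^{(1)})\,e_1 .$$

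With $w_n=(x_n-\lambda y_ne_1)/\tau_n$, the residuals are $u_n=\tau_n\nabla\varphi(w_n)$ and $v_n=-\varepsilon^2\lambda\tau_nw_n^{(1)}$. Hence, whenever $w_n\in\Omega$, (2) and (5) give

$$w_{n+1}=\frac{\tau_n}{\tau_{n+1}}\Phi_\varepsilon(w_n),\qquad y_{n+1}=y_n+\tau_n\operatorname{sgn}(w_n^{(1)}). \tag{21}$$

**Lemma 15.** *There are $\varepsilon_0>0$ and a closed disc $B$ of positive radius with the following property. If $0<\varepsilon\le\varepsilon_0$, $|\theta_i-1|\le\varepsilon_0$ for $i=1,2,3$, and $w\in B$, then the first coordinates of*
$$w,\qquad w'=\theta_1\Phi_\varepsilon(w),\qquad w''=\theta_2\Phi_\varepsilon(w')$$
*are positive, negative, and positive, respectively, and $\theta_3\Phi_\varepsilon(w'')\in B$.*

*Proof.* For $w$ in the four open quadrants, the mapping $(\varepsilon,w)\mapsto\Phi_\varepsilon(w)$ extends continuously to $\varepsilon=0$, with
$$\Phi_0(w)=w-\lambda\operatorname{sgn}(w^{(1)})e_1-\begin{cases}w/\|w\|,&w^{(2)}<0,\\ e_2,&w^{(2)}>0.\end{cases}$$
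We exhibit an attracting cycle of $\Phi_0$. Put
$$g=\frac{(5,-12)}{13},\qquad g'=\frac{(-\sqrt{168},-1)}{13},\qquad\ell=\frac{\sqrt{168}-5}{\sqrt{168}+5/12}\in\Big(\frac12,1\Big).$$
Then $g$ and $g'$ are unit vectors, and

$$g+g'+e_2=-\lambda e_1,\qquad\frac\ell{12}\,g-\lambda e_1=\ell g' . \tag{22}$$

The points
$$\bar w_0=\Big(1+\frac\ell{12}\Big)g,\qquad\bar w_1=\ell g',\qquad\bar w_2=(\ell-1)g'+\lambda e_1$$
lie in the open fourth, third, and first quadrants. The second identity in (22) gives $\Phi_0(\bar w_0)=\bar w_1$, and $\Phi_0(\bar w_1)=\bar w_2$ by definition. The total displacement over three steps is $-(g+g'+e_2+\lambda e_1)=0$, so $\Phi_0(\bar w_2)=\bar w_0$.

The derivative of $\Phi_0$ at $\bar w_2$ is $I$. For $i=0,1$, the derivative $J_i$ at $\bar w_i$ fixes $\bar w_i$ and multiplies its orthogonal complement by $1-1/\|\bar w_i\|\in(-1,1)$. Thus $\|J_ih\|\le\|h\|$, with equality only for multiples of $\bar w_i$. Since $g$ and $g'$ are not parallel, $\|J_1J_0\|<1$.

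Consequently, for a small closed disc $B$ centered at $\bar w_0$, the sets $B$, $\Phi_0(B)$, and $\Phi_0^2(B)$ lie in the three open quadrants above, and $\Phi_0^3(B)\subseteq\operatorname{int}B$. By continuity and the compactness of $B$, these inclusions persist for $(\varepsilon,\theta_1,\theta_2,\theta_3)$ near $(0,1,1,1)$. □

**Lemma 16.** *For each $\varepsilon>0$, $\Phi_\varepsilon$ maps $\Omega$ continuously onto $\mathbb R^2$.*

*Proof.* Continuity is clear. Since $\Phi_\varepsilon$ commutes with the reflection in the second axis, it suffices to find a preimage of a point $b$ with $b^{(1)}\ge0$.

Let $w$ maximize $\varphi$ over the closed unit disc centered at $b'=b+\lambda e_1$. By strict convexity, every maximizer lies on the boundary, and $\nabla\varphi(w)\neq0$. Hence
$$\nabla\varphi(w)/\|\nabla\varphi(w)\|=w-b' .$$
If $w^{(1)}<0$, then the reflection of $w$ is an interior maximizer, which is impossible. If $w^{(1)}=0$, then the displayed identity gives $b'^{(1)}=0$, which is false. Thus $w^{(1)}>0$ and $\Phi_\varepsilon(w)=b'-\lambda e_1=b$. □

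**Theorem 17.** *Consider problem (P) with the data (20), where $0<\varepsilon\le\varepsilon_0$. Let $\{\tau_n\}$ satisfy (4) and $\tau_{n+1}/\tau_n\to1$. Then there is a nonempty open set of initial guesses for which the sequence generated by (1), (2), and (5) has $u_n\ne0$ and $v_n\ne0$ for all $n$, and*

$$\frac{y_n}{\tau_0+\dots+\tau_{n-1}}\longrightarrow\frac13,\qquad x_n-\lambda y_ne_1\longrightarrow0 . \tag{23}$$

*In particular, $\|x_n\|\to\infty$ and $y_n\to\infty$.*

*Proof.* Choose $N$ such that $|\tau_n/\tau_{n+1}-1|\le\varepsilon_0$ for $n\ge N$. By Lemma 16, the preimage under $\Phi_\varepsilon$ of a nonempty open set is a nonempty open subset of $\Omega$. Applying this $N$ times in (21), we find a nonempty open set of points $w_0$ for which $w_0,\dots,w_{N-1}\in\Omega$ and $w_N\in\operatorname{int}B$. The linear mapping $(x_0,y_0)\mapsto w_0$ is onto, so the corresponding initial guesses form a nonempty open set.

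For such an initial guess, Lemma 15 shows that $w_{N+3j}\in B$ for all $j\ge0$. It also shows that, from $n=N$ on, the signs of $w_n^{(1)}$ repeat the pattern $+,-,+$. Hence no residual vanishes, $\{w_n\}$ is bounded, and $x_n-\lambda y_ne_1=\tau_nw_n\to0$. For $n=N+3j$,
$$y_{n+3}-y_n=\tau_n-\tau_{n+1}+\tau_{n+2}=\Big(\frac13+o(1)\Big)(\tau_n+\tau_{n+1}+\tau_{n+2}).$$
Summing over $j$ and using (4), we obtain (23). □

Within the class of mappings treated in [3], even the distance to the solution set can tend to infinity.

**Corollary 18.** *Let $\{\tau_n\}$ satisfy (4) and $\tau_{n+1}/\tau_n\to1$. There is a problem (P) in $\mathbb R^2\times\mathbb R$, with firmly quasi-nonexpansive Lipschitz continuous mappings and a unique solution, such that rule (3) converges from every initial guess, whereas rule (5) gives $\|(x_n,y_n)\|\to\infty$ from some initial guess.*

*Proof.* Take a sequence from Theorem 17, with residuals $u_n,v_n$, and define
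$$\chi(y)=\inf_n\Big(\tfrac12|v_n|+|y-y_n|\Big),\qquad\psi(y)=\max\big(-\chi(y),\min(y,\chi(y))\big).$$
Both functions are $1$-Lipschitz. Since $y_n\to\infty$ and $v_n\neq0$, the function $\chi$ is positive. Hence $\psi$ vanishes only at $0$, and $y\psi(y)\ge\psi(y)^2$. Therefore $I-\psi$ is firmly quasi-nonexpansive and Lipschitz continuous, with fixed point set $\{0\}$.

Replace $U_2$ in (20) by $I-\psi$. The only solution is now $(0,0)$. Demiclosedness follows from continuity in finite dimensions, so rule (3) converges by Theorem 10(i).

At $(x_n,y_n)$, the first residual is still $u_n$. The second is $v_n+\psi(y_n)$, which has the sign of $v_n$ because $|\psi(y_n)|\le|v_n|/2$. Thus rule (5) generates the same sequence as before. □

## 5. Conclusions

We determined how far the joint normalization in [3] can be changed within the rules of Definition 5. Under (4), one may give the two stepsizes a fixed ratio and add a summable perturbation. Any larger departure fails for metric projections in $\ell^2$. When also $\tau_{n+1}/\tau_n\to1$, separate normalization fails in three dimensions with a single half-plane constraint. Rules that use past residuals or the absolute size of the residuals are not covered, and we do not know whether Theorem 10(ii) always admits a finite-dimensional example.
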